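# The Worst-Case Iteration Count of the Leveling Procedure for the Quadratic Minimum Spanning Tree Problem

Claude

*Autonomous unpublished manuscript*

This article analyzes the leveling procedure of Assad and Xu, which computes a lower bound for the quadratic minimum spanning tree problem. Consider a connected simple graph with $n$ vertices and $m$ edges, intercosts in $[0,\Delta]$, direct costs in $[0,(n-1)\Delta]$, and stopping tolerance $\Delta/R$, where $R\ge1$. The procedure is shown to stop within $O((m^2/n)\log(n^2R/m)+mR)$ iterations. For $R\le(n-1)^{n-1}$, this order is attained on every graph whose number of edge-disjoint spanning trees is $\Omega(m/n)$ and exceeds an absolute constant. In the same range of $R$, the worst case on complete graphs is $\Theta(n^3\log(2R)+n^2R)$, even for symmetric costs.

## 1. INTRODUCTION

Let $G$ be a connected simple graph with $n\ge3$ vertices and edges labeled $1,\dots,m$, and put $r=n-1$. Write $\mathcal B$ for the family of spanning trees, viewed as sets of $r$ edges, and $\mathcal B_i$ for those containing edge $i$. The quadratic minimum spanning tree problem of Assad and Xu [2] is

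$$\text{(QMST)}\qquad \min\Big\{\sum_{i\in B}\sum_{j\in B}a_{ij}\ \Big|\ B\in\mathcal B\Big\}.$$

Here $a_{ii}=b_i$ is the *direct cost* of edge $i$, and the other $a_{ij}$ are *intercosts*. An instance has *range* $\Delta$ if its intercosts lie in $[0,\Delta]$ and its direct costs lie in $[0,r\Delta]$. It is *symmetric* if $a_{ij}=a_{ji}$.

For multipliers $\pi\in\mathbb R^m$, define

$$f_i(\pi)=\min_{B\in\mathcal B_i}\sum_{j\in B}(a_{ij}+\pi_j)-r\pi_i,\qquad \mathrm{PB}(\pi)=\min_{B\in\mathcal B}\sum_{i\in B}f_i(\pi).\tag{1}$$

Every $\mathrm{PB}(\pi)$ is a lower bound for the QMST, and $\mathrm{PB}(0)$ is the Gilmore–Lawler bound. The *leveling procedure* [1, 2] seeks $\mathrm{PB}^*=\max_\pi \mathrm{PB}(\pi)$ by the iteration

$$\pi^1=0,\qquad \pi^{t+1}=\pi^t+f(\pi^t)/r.\tag{2}$$

Let $\operatorname{sp}(x)=\max_i x_i-\min_i x_i$, $\phi_t=\operatorname{sp}(f(\pi^t))$, and $\mathrm{PB}_t=\mathrm{PB}(\pi^t)$. The procedure stops as soon as $\phi_t$ falls below a tolerance $\delta$. Throughout, $R=\Delta/\delta$.

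Assad and Xu [2] state that $\phi_t$ is nonincreasing and that $\mathrm{PB}^*$ is obtained if $\phi_t\to0$. They studied the speed experimentally. On random symmetric instances with $n\le15$ and $R=20$, the procedure took about five iterations regardless of $n$, and every iteration at least halved $\phi_t$. Later work on the QMST has developed stronger and more expensive bounds [8–10], which are reviewed in [12]. We know of no earlier worst-case analysis of (2).

As Section 2 shows, (2) is value iteration for an average-cost Markov decision process, so the closest results come from that field and from fixed-point theory. Schweitzer and Federgruen [11] proved convergence of value iteration under aperiodicity. Zurek and Chen [13] give a geometric rate for relaxed value iteration in terms of a condition number of the instance. A uniform rate follows from the $O(t^{-1/2})$ estimate for averaged nonexpansive maps, due to Baillon and Bruck [3] and Cominetti, Soto, and Vaisman [5]. That estimate is sharp for general maps [4], and Lee and Ryu [7] give its counterpart for value iteration. For the leveling procedure it yields $O(n^3R^2)$ iterations.

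We prove that, for $R\ge1$, the number of iterations is

$$O\Big(\frac{m^2}{n}\log\frac{n^2R}{m}+mR\Big).\tag{3}$$

When $m=O(n)$, for example, this replaces $n^3R^2$ by $nR$. We also prove that (3) cannot be improved when $R\le r^r$ and the number of edge-disjoint spanning trees is $\Omega(m/n)$ and exceeds an absolute constant. On complete graphs the slow instances can be taken symmetric. At $R=20$, their iteration count is thus $\Theta(n^3)$, against the five iterations seen on random data.

Section 2 establishes the basic properties of the iteration. The upper bound is proved in Section 3, and the slow instances are constructed in Section 4. Implied constants are absolute unless stated otherwise.

## 2. LEVELING AS VALUE ITERATION

Iteration (2) reads $\pi^{t+1}=F(\pi^t)$, where

$$F_i(\pi)=\min_{B\in\mathcal B_i}\frac1r\sum_{j\in B}(a_{ij}+\pi_j).$$

This is a Bellman operator. The state is an edge $i$, an action is a tree $B\ni i$, and the next state is uniform on $B$. Call $\pi^*$ *level* if all $f_i(\pi^*)$ have a common value $\gamma$. The second assertion below is essentially the optimality criterion of [1, 2].

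**LEMMA 1:** An instance of range $\Delta$ has a level vector $\pi^*$ with $\operatorname{sp}(\pi^*)\le4\Delta$. For any level vector, $\mathrm{PB}^*=r\gamma$ and $\mathrm{PB}^*-\mathrm{PB}_t\le r\phi_t$.

**PROOF:** Let $W$ be the weight of a minimum spanning tree for the weights $\pi$. Any edge can be brought into that tree by at most one exchange, so
$$W\le rF_i(\pi)\le 2r\Delta+W+\operatorname{sp}(\pi).$$
Hence $\operatorname{sp}(F(\pi))\le2\Delta+\operatorname{sp}(\pi)/2$. The continuous map $\pi\mapsto F(\pi)-F_1(\pi)\mathbf 1$ therefore sends the compact convex set $\{\pi_1=0,\ \operatorname{sp}(\pi)\le4\Delta\}$ into itself. By Brouwer's theorem it has a fixed point, which is level.

Now let $\pi^*$ be any level vector, and let $B_i$ attain $f_i(\pi^*)$. Let $P$ be the stochastic matrix whose row $i$ is uniform on $B_i$. For every $\pi$,
$$f(\pi)\le\gamma\mathbf 1+r(P-I)(\pi-\pi^*).$$
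A stationary distribution $x$ of $P$ thus satisfies $xPf(\pi)=xf(\pi)\le\gamma$. So some $B_i$ has $f(\pi)$-weight at most $r\gamma$, and $\mathrm{PB}(\pi)\le r\gamma=\mathrm{PB}(\pi^*)$.

Finally, $f_i(\pi)\ge\gamma$ at an index minimizing $\pi_i-\pi_i^*$. All components of $f(\pi^t)$ are therefore at least $\gamma-\phi_t$, which gives the last inequality. ∎

Fix a level vector with $\operatorname{sp}(\pi^*)\le D:=4\Delta$, and put
$$v_t=\pi^t-\pi^*+\Big(\max_i\pi_i^*-\frac{(t-1)\gamma}{r}\Big)\mathbf 1 .$$
Then

$$v_{t+1}(i)=\min_{B\in\mathcal B_i}\Big\{\bar a(i,B)+\frac1r\sum_{j\in B}v_t(j)\Big\},\tag{4}$$

where $\bar a(i,B)=\frac1r\sum_{j\in B}(a_{ij}+\pi_j^*)-\pi_i^*-\gamma/r$. Since $\min_B\bar a(i,B)=0$ for each $i$, all $v_t$ lie in $[0,D]^m$.

Let $u_t=v_{t+1}-v_t=(f(\pi^t)-\gamma\mathbf 1)/r$ and $M_t=\|u_t\|_\infty$, so that $\phi_t\le2rM_t$. Let row $i$ of the stochastic matrix $P_t$ be uniform on a tree attaining (4). Using these trees as candidates in the neighboring iterations gives

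$$v_{t+1}\ge P_tv_t,\qquad u_{t+1}\le P_tu_t,\qquad u_t\ge P_tu_{t-1},\tag{5}$$

the last for $t\ge2$. In particular, $M_t$ is nonincreasing.

We use the following result of [5]. Let $S$ be a nonexpansive self-map of a convex set of diameter $D$ in a normed space. If $x_t=(1-\alpha)x_{t-1}+\alpha Sx_{t-1}$ with $0<\alpha<1$, then $\|x_t-Sx_t\|\le D/\sqrt{3t\alpha(1-\alpha)}$. Every tree in (4) contains $i$, so (4) has this form on $[0,D]^m$, with the maximum norm and $\alpha=1-1/r$. Hence

$$M_{t+1}\le D\sqrt{r/t}.\tag{6}$$

This proves convergence and the $O(n^3R^2)$ bound. To go further, we need to know that no component of $u_t$ can rise quickly. The proof is a discrete version of Bernstein's method for derivative estimates.

**LEMMA 2:** For $t>s\ge1$, every component of $w_t=u_t-u_{t-1}$ is at most $2M_s\sqrt{r/(t-s)}$.

**PROOF:** Squares and positive parts are taken componentwise. For $t\ge s$, the vector $\bar u_t=u_t+M_s\mathbf 1$ has components in $[0,2M_s]$. The diagonal entries of $P_t$ equal $1/r$. Keeping only the diagonal term of the variance and using (5), we obtain
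$$P_t\bar u_t^2-(P_t\bar u_t)^2\ge\frac1r(P_tu_t-u_t)^2\ge\frac1r(w_{t+1}^+)^2 .$$
Also $\bar u_{t+1}^2\le(P_t\bar u_t)^2$. For $t>s$, (5) gives $w_{t+1}\le P_tw_t$, and so $(w_{t+1}^+)^2\le P_t(w_t^+)^2$. Therefore
$$\bar u_{t+1}^2+\frac{t+1-s}{r}(w_{t+1}^+)^2\le P_t\Big[\bar u_t^2+\frac{t-s}{r}(w_t^+)^2\Big].$$
At $t=s$ the bracket is $\bar u_s^2\le4M_s^2$. By induction it is at most $4M_s^2$ for all $t\ge s$. ∎

## 3. AN UPPER BOUND ON THE NUMBER OF ITERATIONS

**THEOREM 1:** On an instance of range $\Delta$, with $R=\Delta/\delta\ge1$, the leveling procedure stops within $O((m^2/n)\log(n^2R/m)+mR)$ iterations.

Put $k=m/r$, and let $L$ be the power of two with $4k\le L<8k$. The proof follows an optimally controlled trajectory. Each step is spread over $r$ of the $m$ edges, so the trees used in $L$ consecutive steps must overlap. If leveling is making little progress, the values of the shared edges change steadily between their appearances. The value along the trajectory must then fluctuate, and a bounded supermartingale cannot do so for long.

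The next lemma makes this precise. Its potential function is a form of Gini's mean difference, related to the sorted-sum potentials used for consensus dynamics in [6].

**LEMMA 3:** Let $N$ be a positive multiple of $L$, and let $M>0$. Let $X_0,\dots,X_N$ be a time-inhomogeneous Markov chain on $\{1,\dots,m\}$ in which every transition is uniform on a set of size $r$. Suppose that vectors $z_\tau\in[0,D]^m$ and sets $Y_\tau$ of states satisfy:

(i) $Z_\tau=z_\tau(X_\tau)$ is a supermartingale with respect to the chain;

(ii) $\|z_{\tau+1}-z_\tau\|_\infty\le M$;

(iii) $\Pr\{X_\tau\in Y_\tau\}\ge3/4$;

(iv) $|z_\tau(j)-z_{\tau'}(j)|\ge|\tau-\tau'|M/4$ whenever $j\in Y_\tau\cap Y_{\tau'}$ and $|\tau-\tau'|\le L$.

Then $N\le C_1kD/M$ for an absolute constant $C_1$.

**PROOF:** *Choice of a time scale.* Let $B_\tau$ be the random $r$-set from which $X_\tau$ is drawn. For an interval $I$ of times, put $U(I)=\bigcup_{\tau\in I}(B_\tau\cap Y_\tau)$. For a power of two $\ell\le L$, divide $\{1,\dots,N\}$ into consecutive blocks $I$ of length $\ell$ and define
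$$\chi(\ell)=\frac1{Nr}\sum_I\mathbb E|U(I)| .$$
Then $\chi(1)\ge3/4$ by (iii), while $\chi(L)\le m/(Lr)\le1/4$. Since $\sum_{j\ge0}2^{-j/7}<11$, some $\ell<L$ satisfies
$$\chi(\ell)-\chi(2\ell)\ge p:=\ell^{-1/7}/22 .$$

Consider the blocks $J=\{\sigma+1,\dots,\sigma+2\ell\}$ of length $2\ell$, with first half $I$ and second half $I'$. The average of $\mathbb E|U(I)\cap U(I')|$ over these blocks is at least $2p\ell r$. Call a possible value $x$ of $X_\sigma$ *active* for $J$ if
$$\mathbb E\big[\,|U(I)\cap U(I')|\ \big|\ X_\sigma=x\big]\ge p\ell r .$$
Let $q_J$ be the probability that $X_\sigma$ is active. The intersection never has more than $\ell r$ elements, so the average of $q_J$ is at least $p$.

*Properties of an active state.* Fix $J$ and condition on $X_\sigma=x$, where $x$ is active. Put
$$z=z_\sigma(x),\qquad \xi=\xi(x)=\mathbb E(z-Z_{\sigma+2\ell})^+ .$$
By (i), $(z-Z_\tau)^+$ is a submartingale and $\mathbb EZ_\tau\le z$. Hence $\mathbb E|Z_\tau-z|\le2\xi$ for $\tau\in J$.

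Call $(\tau,j)$ *far* if $\tau\in J$, $j\in B_\tau$, and $|z_\tau(j)-z|>16\xi/p$. Since $X_\tau$ is uniform on $B_\tau$, Markov's inequality bounds the expected number of far pairs by $2\ell r\cdot p/8$. This also holds if $\xi=0$, when there are almost surely none.

Delete from $U(I)\cap U(I')$ every $j$ that occurs in a far pair. Delete also every $j$ that lies in $B_\tau$ for one of the last $\lfloor p\ell/4\rfloor$ times of $I$. The expected number of deletions is at most $p\ell r/2$, so in some outcome at least $p\ell r/2$ elements survive.

A survivor $j$ belongs to $B_\tau\cap Y_\tau$ and $B_{\tau'}\cap Y_{\tau'}$ for some $\tau\in I$ and $\tau'\in I'$ with $p\ell/4<\tau'-\tau\le L$. Neither pair is far, so (iv) gives $32\xi/p\ge p\ell M/16$. Thus

$$\xi(x)\ge\xi_0:=p^2\ell M/512.\tag{7}$$

By (ii) and (7), each survivor also satisfies

$$|z_\sigma(j)-z_\sigma(x)|\le16\xi(x)/p+\ell M\le528\,\xi(x)/p^2.\tag{8}$$

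So (8) holds for at least $p\ell r/2$ distinct states $j$.

*Counting cells.* For $\nu\ge0$, say that an active $x$ has *type* $\nu$ if $2^\nu\xi_0\le\xi(x)<2^{\nu+1}\xi_0$. For a given $\nu$, divide the real line into cells of length $2^{\nu-1}\xi_0$. Call a cell *occupied* if it contains $z_\sigma(x)$ for some $x$ of type $\nu$.

By (8), an occupied cell is within distance $1056\cdot2^\nu\xi_0/p^2$ of at least $p\ell r/2$ of the $m$ numbers $z_\sigma(j)$. Each of these numbers is that close to only $O(p^{-2})$ cells. The number of occupied cells for each type is therefore at most
$$\Gamma=O\big(k/(p^3\ell)\big).$$

*The potential.* Let $X'$ be an independent copy of $X$, let $Z'_\tau=z_\tau(X'_\tau)$, and define
$$\Phi_\tau=\mathbb E\min(Z_\tau,Z'_\tau)\in[0,D].$$
Condition on $X_\sigma=x$ and $X'_\sigma=x'$, with values $z$ and $z'$. By (i), the expected minimum at the end of the block is at most $\min(z,z')$. If $x$ is active, independence and Jensen's inequality also give
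$$\mathbb E\min(Z_{\sigma+2\ell},Z'_{\sigma+2\ell})\le\mathbb E\min(Z_{\sigma+2\ell},z')\le\min(z,z')+|z-z'|-\xi(x).$$
So the expected decrease is at least $2^{\nu-1}\xi_0$ when $x$ and $x'$ both have type $\nu$ and their values share a cell.

Let $q_{J,\nu}$ be the probability that $X_\sigma$ has type $\nu$. Applying the Cauchy–Schwarz inequality over cells and then over types yields
$$\Phi_\sigma-\Phi_{\sigma+2\ell}\ge\sum_{\nu\ge0}2^{\nu-1}\xi_0\,\frac{q_{J,\nu}^2}{\Gamma}\ge\frac{\xi_0q_J^2}{4\Gamma}.$$
The average of $q_J^2$ is at least $p^2$. Summing over the $N/(2\ell)$ blocks,
$$D\ge\frac N{2\ell}\cdot\frac{\xi_0p^2}{4\Gamma}=\Omega\Big(\frac{NM}{k}\,p^7\ell\Big).$$
Since $p^7\ell=22^{-7}$, the lemma follows. ∎

**PROOF OF THEOREM 1:** Fix $s$ with $M=M_s>0$. Let $N$ be the least multiple of $L$ that exceeds both $64rL^2$ and $C_1kD/M$. We claim that

$$M_{s+2N}\le\tfrac78M_s.\tag{9}$$

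Suppose instead that $|u_{t_1}(i)|>7M/8$ for some $i$, where $t_1=s+2N$. By Lemma 2,

$$w_t\le \frac{M}{4L}\mathbf 1\qquad\text{for } t\ge s+N.\tag{10}$$

We construct a chain with $X_0=i$ that contradicts Lemma 3.

First let $u_{t_1}(i)>7M/8$. Draw $X_{\tau+1}$ from row $X_\tau$ of $P_{t_1-\tau-1}$, and set
$$z_\tau=v_{t_1-\tau},\qquad Y_\tau=\{j\mid u_{t_1-\tau}(j)\ge M/2\}.$$
Conditions (i) and (ii) follow from (5). Also by (5), $u_{t_1-\tau}(X_\tau)$ is a submartingale. It is at most $M$ and has mean above $7M/8$, which gives (iii). For (iv), let $j\in Y_\tau$ and $\tau<\tau'\le\tau+L$. Then $z_\tau(j)-z_{\tau'}(j)$ is the sum of $u_t(j)$ over $t_1-\tau'\le t<t_1-\tau$. By (10), each term is at least $u_{t_1-\tau}(j)-M/4\ge M/4$.

Next let $u_{t_1}(i)<-7M/8$. Draw $X_{\tau+1}$ from row $X_\tau$ of $P_{t_1-\tau}$, and set
$$z_\tau=v_{t_1+1-\tau},\qquad Y_\tau=\{j\mid u_{t_1-\tau}(j)\le-M/2\}.$$
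Now $u_{t_1-\tau}(X_\tau)$ is a supermartingale bounded below by $-M$, and (i)–(iii) follow as before. If $j\in Y_{\tau'}$ and $\tau<\tau'\le\tau+L$, then $z_\tau(j)-z_{\tau'}(j)$ is the sum of $u_t(j)$ over $t_1-\tau'<t\le t_1-\tau$. By (10), each term is at most $u_{t_1-\tau'}(j)+M/4\le-M/4$.

In both cases Lemma 3 gives $N\le C_1kD/M$, a contradiction. This proves (9).

By (6), $M_s\le D/k$ for $s=\lceil rk^2\rceil+1$. From there, apply (9) in rounds until $M_s<\delta/(2r)$, which ensures $\phi_s<\delta$. There are $O(\log(n^2R/m))$ rounds, and a round starting at $s$ lasts $O(rk^2+kD/M_s)$ iterations. The terms $kD/M_s$ grow at least geometrically and never exceed $2rkD/\delta=8mR$, so their sum is $O(mR)$. Since $rk^2=m^2/r$, the theorem follows. ∎

## 4. SLOW INSTANCES

The instances of this section delay the bound $\mathrm{PB}_t$ itself, so a different stopping test would not help. By Lemma 1, the procedure cannot stop while $\mathrm{PB}^*-\mathrm{PB}_t>r\delta$. The costs are real numbers and may depend on $\delta$.

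**THEOREM 2:** There are absolute constants $c,\kappa_0>0$ with the following property. Suppose that $G$ has $\kappa\ge\kappa_0$ edge-disjoint spanning trees and that $1\le R\le r^r$.

(a) Some instance of range $\Delta$ on $G$ has $\mathrm{PB}^*-\mathrm{PB}_t>r\delta$ for all
$$t\le c\,\big(n\kappa^2\log(nR/\kappa)+n\kappa R\big).$$

(b) Some symmetric instance of range $\Delta$ on $G$ has $\mathrm{PB}^*-\mathrm{PB}_t>r\delta$ for all
$$t\le c\,\big(\kappa^3\log(nR/\kappa)+n\kappa R\big).$$

We scale so that $\Delta=1$. Since $\kappa\le n/2$, we may assume that $r$ is large. The plan is to prescribe a tree for each edge so that the resulting chain has a slowly decaying oscillation, and then to choose costs that keep these trees optimal.

For $K\ge3$, let $\omega=e^\eta$ be the $K$th root of unity of least positive argument. Thus $\eta$ is imaginary and $6/K<|\eta|<7/K$.

**LEMMA 4:** Choose $B_i\in\mathcal B_i$ for each $i$, and let row $i$ of $P$ be uniform on $B_i$. Suppose that $Py=\rho y$, where $y\in\mathbb C^m$ and $\|y\|_\infty\le2$. Suppose also that for each $\nu=0,\dots,K-1$ there is a spanning tree $A_\nu$ on which $y=\omega^\nu$. Then some instance of range 1 satisfies

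$$\mathrm{PB}^*-\mathrm{PB}_t\ge r^2|\rho-1|\,|\rho|^{t-1}/640\qquad\text{for all }t.\tag{11}$$

The instance can be taken symmetric if there are heights $\theta_i\in[0,5]$ such that

$$j\in B_i\quad\Longrightarrow\quad i\in B_j\ \text{ or }\ \theta_i-\theta_j\ge|y_i-y_j|/4.\tag{12}$$

**PROOF:** In the general case, for $i\ne j$, let $a_{ij}=0$ if $j\in B_i$ and $a_{ij}=1$ otherwise. If (12) holds, use instead the symmetric intercosts
$$a_{ij}=\begin{cases}0,&\text{if } j\in B_i\text{ and } i\in B_j,\\ \tfrac14+\tfrac1{40}(\theta_i+\theta_j),&\text{if exactly one of these holds},\\ 1,&\text{if neither holds.}\end{cases}$$
In both cases put $\alpha=1/320$ and
$$b_i=\frac{3r}4-\sum_{j\in B_i\setminus\{i\}}a_{ij}+\alpha r\operatorname{Re}((\rho-1)y_i).$$
The sum lies in $[0,r/2]$ and $|\rho|\le1$, so $0\le b_i\le r$.

Let $\pi$ equal $\operatorname{Re}(\zeta y)$ plus a constant vector, where $|\zeta|\le2\alpha$. Then
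$$|\pi_j-\pi_l|\le|y_j-y_l|/160\le1/40 .$$
Take $j\in B_i\setminus\{i\}$ and $l\notin B_i$. We have $a_{il}-a_{ij}\ge1/4$, except possibly in the symmetric case with $i\in B_l$ and $i\notin B_j$. There, two uses of (12) give
$$a_{il}-a_{ij}=(\theta_l-\theta_j)/40\ge|y_l-y_j|/160 .$$
Hence $a_{ij}+\pi_j\le a_{il}+\pi_l$ always. So $B_i$ attains $f_i(\pi)$, and
$$f(\pi)=\frac{3r}4\mathbf 1+r\operatorname{Re}\big((\alpha+\zeta)(\rho-1)y\big).$$

The choice $\zeta=-\alpha$ is level, so $\mathrm{PB}^*=3r^2/4$ by Lemma 1. By induction, $\pi^t$ has the above form with $\alpha+\zeta=\alpha\rho^{t-1}$. Since $K\ge3$, some $\nu$ satisfies
$$\operatorname{Re}\big((\rho-1)\rho^{t-1}\omega^\nu\big)\le-\tfrac12|\rho-1|\,|\rho|^{t-1}.$$
Summing $f(\pi^t)$ over $A_\nu$ gives (11). ∎

Consequently, if $|\rho|\ge e^{-1/\Lambda}$, then $\mathrm{PB}^*-\mathrm{PB}_t>r\delta$ for all

$$t\le\Lambda\log\big(rR\,|\rho-1|/640\big).\tag{13}$$

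To *complete* an acyclic set *from* a spanning tree means to extend it to a spanning tree with edges of that tree. This is always possible.

### The Plain Ring

Our first example adapts the lazy shift, a standard slow example for averaged iterations. Take disjoint spanning trees $A_0,\dots,A_{K-1}$, with indices modulo $K$. For $i\in A_\nu$, let $B_i$ be $\{i\}$ completed from $A_{\nu+1}$, and let $y_i=\omega^\nu$. Treat each unused edge as if it belonged to $A_{K-1}$.

Then $Py=\rho y$ with $\rho=1/r+(1-1/r)\omega$, and $|\rho|^2\ge1-49/(rK^2)$. Thus (13) applies with

$$|\rho-1|\ge2/K,\qquad\Lambda=\Omega(rK^2).\tag{14}$$

### The Ring with Delays

The plain ring violates (12), because heights cannot decrease all the way around a cycle. We therefore insert a *delay* in each stage. It regains height through reciprocated choices, and it holds the chain for an adjustable time.

The parameters are integers $K$, $1\le h\le r$, $0\le d\le r$, and $1\le q\le r/3$. There are $K$ stages. Each uses $h+3$ spanning trees, all trees being disjoint:

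- an entrance tree $A$, written $A_\nu$ in stage $\nu$;
- a tree split into parts $H$ and $S$, with $|S|=\lfloor r/2\rfloor$;
- a tree from which we take $d$ *ladder* edges $g_1,\dots,g_d$;
- trees $Q_1,\dots,Q_h$.

Let $Q_{h+1}$ denote the entrance of the next stage. Table 1 divides the edges into classes and defines their trees and heights. The $q$ edges of $H$ are chosen to keep the set acyclic. This is possible by forest augmentation, because they are added to at most two edges and $q+2\le|H|$.

**Table 1.** Trees and heights in the ring with delays.

| Class of $i$ | Tree $B_i$ | Height $\theta_i$ |
|---|---|---|
| $A$, if $d=0$ | $i$ and $q$ edges of $H$, completed from $A$ | $2$ |
| $A$, if $d\ge1$ | $\{i,g_1\}$, completed from $A$ | $2$ |
| $\{g_p\}$ | those of $g_{p-1},g_p,g_{p+1}$ that exist, with $q$ edges of $H$ if $p=d$, completed from $A$ | $1$ if $p=1$; otherwise $3$ |
| $H$ | $H\cup S$ | $0$ |
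| $S$ | $H\cup\{i\}$, completed from $Q_1$ | $4$ |
| $Q_p$, $p\le h$ | $\{i\}$, completed from $Q_{p+1}$ | $3-(p-1)/h$ |
| All other edges | $\{i\}$, completed from $A_0$ | $5$ |

The number of edges that $B_i$ takes from each class depends only on the class of $i$. So $P$ induces a Markov chain on the classes. Let $\mu_0$ be its mean passage time from $A$ to $Q_1$. The mean time to cross a stage is then $\mu=\mu_0+hr/(r-1)$.

**LEMMA 5:** We have $\mu_0=\Theta(r^{d+1}/q)$. If $K$ is at least an absolute constant $K_0$, then all hypotheses of Lemma 4, including (12), hold, and (13) applies with

$$|\rho-1|\ge\frac{1}{K\mu},\qquad\Lambda=\Omega\Big(\frac{K^2\mu^3}{\mu_0^2}\Big).\tag{15}$$

**PROOF:** *Passage times.* From $H$ or $S$, the mean time to reach $Q_1$ is $O(1)$. If $d=0$, the mean time from $A$ to $H$ is $r/q$.

If $d\ge1$, a stay in $A$ has mean length $r$. It is followed by a stay on the ladder of mean length $O(1)$, which ends in $A$ or $H$. For $p<d$, let $\beta_p$ be the probability of reaching $g_{p+1}$ before $A$, starting from $g_p$. With $\beta_0=0$,
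$$\beta_p=(1+\beta_p+\beta_{p-1}\beta_p)/r,$$
so $1/r\le\beta_p\le1/(r-2)$. In the same way, the probability of reaching $H$ before $A$ from $g_d$ lies between $q/r$ and $q/(r-2)$. Since $d\le r$, a stay on the ladder ends in $H$ with probability $\Theta(q/r^d)$.

This gives $\mu_0=\Theta(r^{d+1}/q)$. It also shows that the mean time to reach $Q_1$ is $O(\mu_0)$ from each of $A,H,S,g_1,\dots,g_d$.

*The eigenvalue.* We use Kac's moment bound: if a hitting time $T$ has mean at most $\bar\mu$ from every state, then $\mathbb ET^j\le j!\,\bar\mu^j$. It follows by applying the Markov property to
$$T^j\le j!\sum_{0\le s_1\le\dots\le s_j}\mathbf 1\{s_j<T\}.$$
For complex $\lambda$ with $|\lambda|\mu_0$ below a small constant, the passage time $T$ from $A$ to $Q_1$ therefore satisfies
$$\log\mathbb Ee^{\lambda T}=\mu_0\lambda+O(\mu_0^2|\lambda|^2).$$
The passage from $Q_p$ to $Q_{p+1}$ is geometric, and the corresponding logarithm is
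$$\lambda-\log\Big(1-\frac{e^\lambda-1}{r-1}\Big)=\frac{r\lambda}{r-1}+O(|\lambda|^2/r).$$
These passages are independent, and $h\le r$. The logarithmic moment generating function of the time to cross a stage is thus
$$\psi(\lambda)=\mu\lambda+O(\mu_0^2|\lambda|^2).$$

For $K_0$ large, the map $\lambda\mapsto\lambda-(\psi(\lambda)+\eta)/\mu$ sends the disc $|\lambda|\le2|\eta|/\mu$ into itself. By Brouwer's theorem it has a fixed point. This point satisfies
$$\psi(\lambda)=-\eta,\qquad\lambda=-\frac\eta\mu+O\Big(\frac{\mu_0^2}{K^2\mu^3}\Big).$$
Put $\rho=e^{-\lambda}$. Since $\eta$ is imaginary and $|\eta|>6/K$, (15) follows for $K_0$ large.

*The eigenvector.* For $i$ in a class of stage $\nu$, let $T_i$ be the time to reach $A_{\nu+1}$ from $i$, and put
$$y_i=\omega^{\nu+1}\,\mathbb Ee^{\lambda T_i}.$$
Use the same formula with $\nu=-1$ for the last class in Table 1. On $A_\nu$ this gives $\omega^{\nu+1}e^{-\eta}=\omega^\nu$. Conditioning on the first step then gives $y=e^\lambda Py$, that is, $Py=\rho y$. All $T_i$ have mean $O(\mu)$ and $|\lambda|\mu=O(1/K)$, so the moment bound gives $\|y\|_\infty\le2$ for $K_0$ large.

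*Condition (12).* Both $y$ and $\theta$ are constant on classes, so only moves between classes need checking. The moves from $H$ to $S$, from $g_1$ to $A$, and between consecutive ladder edges are reciprocated. A move from $Q_p$ to $Q_{p+1}$ lowers the height by $1/h$. By the eigenvector equation, it changes $y$ by at most
$$2|\rho-1|\,r/(r-1)=O(1/(Kh)),$$
which is at most $4/h$ for $K_0$ large. Every remaining move lowers the height by at least 1 and changes $y$ by at most 4. ∎

### Choice of the Parameters

**PROOF OF THEOREM 2:** Fix a sufficiently small absolute constant $\varepsilon>0$, and then take $\kappa_0$ sufficiently large. Each of the following three instances uses at most $\kappa$ trees.

*Instance I* is the plain ring with $K=\lfloor\varepsilon\kappa\rfloor$. By (14), the argument of the logarithm in (13) is at least $nR/\kappa$. The gap therefore exceeds $r\delta$ for $\Omega(n\kappa^2\log(nR/\kappa))$ iterations.

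*Instance II* is the ring with delays with $K=K_0$, $h=\lfloor\varepsilon\kappa\rfloor$, $d=0$, and $q=\lfloor r/3\rfloor$. Here $\mu_0=\Theta(1)$ and $\mu=\Theta(h)$. By (15), the argument of the logarithm is again at least $nR/\kappa$, and we obtain $\Omega(\kappa^3\log(nR/\kappa))$ iterations.

*Instance III* is the ring with delays with $K=\lfloor\varepsilon\kappa\rfloor$ and $h=1$. As $d$ and $q$ vary, the values of $\mu=\Theta(r^{d+1}/q)$ run from $\Theta(1)$ to $\Theta(r^{r+1})$, with bounded ratios between consecutive values. Choose the largest one not exceeding $rR/(2000K)$. It exists because $K\le\varepsilon r$, and it is $\Theta(rR/K)$ because $R\le r^r$. By (15), the logarithm in (13) exceeds 1, and $\Lambda=\Omega(K^2\mu)=\Omega(n\kappa R)$.

Instances II and III are symmetric. The slower of I and III proves (a), and the slower of II and III proves (b). ∎

The complete graph has $\lfloor n/2\rfloor$ edge-disjoint spanning trees, and every graph has $\kappa\le m/r$. Theorems 1 and 2 therefore combine as follows.

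**COROLLARY:** Let $1\le R\le r^r$, and consider instances of range $\Delta$.

(a) On the complete graph with $n$ sufficiently large, the worst-case number of iterations is $\Theta(n^3\log(2R)+n^2R)$, whether or not the costs are required to be symmetric.

(b) Fix $\beta>0$. On every graph with at least $\max(\kappa_0,\beta m/n)$ edge-disjoint spanning trees, the worst case over all instances, not necessarily symmetric, is $\Theta((m^2/n)\log(n^2R/m)+mR)$. The constants depend only on $\beta$.

Some assumption about disjoint trees is necessary. By (5), $u_{t+1}(i)-u_{t+1}(j)$ is at most the difference between the averages of $u_t$ over two trees, and common edges cancel in this difference. If every two spanning trees of $G$ share an edge, then $\phi_{t+1}\le(1-1/r)\phi_t$. The procedure then stops within $O(n\log(nR))$ iterations.

## 5. CONCLUSION AND FUTURE DIRECTIONS

The leveling procedure converges on every connected graph, and for fixed $n$ and $m$ its iteration count grows at most linearly in $R$. For $1\le R\le r^r$, bound (3) is the best possible on complete graphs, even for symmetric costs. The size-independent behavior observed in [2] therefore does not extend to the worst case.

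This slowness belongs to update (2), and $\mathrm{PB}^*$ can be approximated in fewer iterations. Lee and Ryu [7, Corollary 2] consider the anchored iteration $\pi^{t+1}=\frac t{t+2}F(\pi^t)$ with $\pi^1=0$. For a Bellman operator with $F(\pi^*)=\pi^*+g\mathbf 1$, they prove
$$\|F(\pi^t)-\pi^t-g\mathbf 1\|_\infty\le8\|\pi^*\|_\infty/t .$$
By Lemma 1 we may center $\pi^*$ so that $\|\pi^*\|_\infty\le2\Delta$, which gives $\phi_t\le32r\Delta/t$. The anchored variant solves the same type and number of spanning tree problems per iteration and stops within $O(nR)$ iterations. On complete graphs, in the range of the Corollary, its worst case is thus smaller by a factor $\Omega(n)$, and by $\Omega(n^2)$ for fixed $R$.

Two questions remain open. For symmetric costs on sparser graphs, Theorem 2 has the term $\kappa^3$ in place of $n\kappa^2$, and we do not know whether symmetry really helps there. It would also be of interest to prove that the procedure is fast on the random instances of [2].
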